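# Optimal Value Estimation in Low-Rank Bandits via Repeated Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a contextual bandit with $m$ contexts, $n$ arms, an unknown reward matrix of rank $r\ge2$, and i.i.d. additive noise of unknown law. Learning a good policy takes at least order $m+n$ rounds. We ask how many rounds are needed to learn only the *value* of the best policy. When the context distribution is known, we show that for fixed rank and fixed small accuracy the answer is
$$\Theta\big(n+\sqrt{mn}+m^{1-1/r}\big),$$
with no logarithmic gap and no incoherence or conditioning assumption. The rank thus appears in the exponent. When $m\gg n$, the optimal value can be estimated while almost all contexts are still unseen. For a known right singular subspace, we determine the instance-dependent exponent. When the context distribution is unknown and $n\le m^{1-\gamma}$, the sample complexity rises to $\Theta(m/\log m)$ for every rank. Our algorithm first uses contexts seen twice to reduce the problem to $r$ arms, and then uses contexts seen $r$ times to recover the joint moments of these arms.

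## 1 Introduction

In a contextual low-rank bandit, the learner is shown a random context $i\in[m]$, picks an arm $j\in[n]$, and receives a noisy version of the entry $M_{i,j}$ of a rank-$r$ matrix. Jedra et al. (2024) study three tasks in this model: evaluating a given policy, identifying a near-optimal policy, and minimizing regret. Their algorithms start by recovering both singular subspaces of $M$, which takes at least order $m+n$ rounds.

A fourth task lies between the first two: estimating the optimal value
$$v^\star=\sum_i\rho_i\max_jM_{i,j},$$
where $\rho$ is the context distribution. This number tells a platform with many users whether personalization is worth learning. One can estimate it by identifying a good policy and then playing it. That route needs $\Omega(m)$ rounds, because nothing reveals the best arm of an unseen context. To our knowledge, no better guarantee was available in this model, and the complexity of the task had not been examined. We obtain the following results.

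*(a) A sublinear algorithm.* For known $\rho$, we estimate $v^\star$ within $\varepsilon$ in
$$O\Big(\frac{n\log(1/\varepsilon)}{\varepsilon^4}+\frac{\sqrt{mn\log(1/\varepsilon)}}{\varepsilon^2}+m^{1-1/r}\varepsilon^{-C/\varepsilon}\Big)$$
rounds, for every bounded matrix of rank at most $r$ (Theorem 6.2).

*(b) Minimax lower bounds.* Each of the terms $n$, $\sqrt{mn}$ and $m^{1-1/r}$ is necessary, even for adaptive algorithms. So is the factor $\varepsilon^{-\Theta(1/\varepsilon)}$, as long as the budget is polynomially smaller than $m$ (Theorem 6.4).

*(c) Instance-dependent exponents.* For a known right singular subspace, the sample complexity is $\Theta(m^{1-1/k})$. Here $k\ge2$ is the least order such that the best reward can be approximated by a sum of functions of $k$ arms (Theorem 6.3).

*(d) Unknown context distribution.* Knowledge of $\rho$ is immaterial for the tasks of Jedra et al. For ours, losing it raises the sample complexity to $\Theta(m/\log m)$ (Theorem 7.1).

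**Notation.** We write $M_j$ for the $j$-th column of $M$, and $M_{i,A}$ for the entries of row $i$ on a list $A$ of arms. Columns are viewed as elements of $L^2(\rho)$, with norm $\|\cdot\|_\rho$. We set $\|x\|_\Gamma^2=x^\top\Gamma x$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$, $O$ and $\Theta$ depend only on $r$.

## 2 Related Work

**Contextual low-rank bandits.** For incoherent matrices, homogeneous $\rho$ and small $\varepsilon$, Jedra et al. (2024) identify an $\varepsilon$-optimal policy in $\widetilde O((m+n)/\varepsilon^2)$ rounds. C.-W. Lee et al. (2023) prove nearly matching upper and lower bounds of order $r(m+n)/\varepsilon^2$ for matrices with $r$ distinct rows. It is known that the short singular subspace of an unbalanced matrix can be recovered when the matrix cannot (Cai et al., 2021; Cao et al., 2023). Our first phase is an adaptive version of this idea. Anchor actions appear in Shah et al. (2020), where they are assumed to be given.

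**Optimal value estimation.** Kong et al. (2020) posed this task for $d$-dimensional linear bandits with Gaussian contexts, and obtained a $\sqrt d$ dependence. The closest work to ours is J. N. Lee et al. (2023). They extend the $\sqrt d$ dependence, at a cost exponential in $1/\varepsilon$, by approximating the maximum with a polynomial. We use that idea too. They require known, well-conditioned subgaussian features satisfying a fourth-moment condition. Features that encode the identity of a context do not meet these requirements, and our lower bound rules out a square-root rate once $r\ge3$. Li and Brunskill (2026) study statistical tests for the benefit of personalization.

**Functionals of large populations.** The exponent $1-1/k$ is the threshold for $k$-fold collisions, familiar from Rényi entropy estimation (Acharya et al., 2017). Tian et al. (2017) learn a population of parameters from a few Bernoulli observations per individual. There, higher accuracy requires more observations of the same individual. In our model, $r$ observations suffice at every accuracy and for any number of arms.

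We borrow moment matching from Lepski et al. (1999) and Cai and Low (2011), and the identification of noise by repeated measurements from Kotlarski (1967). Section 7 adapts techniques for estimating the unseen (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). Zeng et al. (2024) study the related role of a known covariate distribution in treatment effect estimation.

## 3 Model and Learning Objective

We use the model of Jedra et al. (2024), normalized so that the entries and the noise level are at most one. The matrix $M\in[-1,1]^{m\times n}$ has rank at most $r$, where $r\ge2$. In round $t$, a context $i_t\sim\rho$ is drawn independently of the past. The learner chooses $j_t$, possibly adaptively, and observes
$$y_t=M_{i_t,j_t}+\xi_t .$$
The $\xi_t$ are i.i.d., centered, $1$-subgaussian, and independent of the contexts and of the learner's randomness. Their law is unknown.

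An algorithm is **$\varepsilon$-accurate** if its output satisfies $\mathbb P(|\hat v-v^\star|\le\varepsilon)\ge3/4$ for every such matrix and noise law. The median of $O(\log(1/\delta))$ runs raises the confidence to $1-\delta$.

We write $T^\star=T^\star(m,n,r,\varepsilon)$ for the smallest budget such that, for every $\rho$, some algorithm that knows $\rho$ is $\varepsilon$-accurate. Our lower bounds in this model hold already for standard Gaussian noise.

In the upper bounds for known $\rho$, we assume that $\varepsilon\le1/2$ and that
$$\rho_i\ge\varepsilon/m\quad\text{for every context in the support of }\rho. \tag{1}$$
This costs only constants. The contexts violating (1) have total mass at most $\varepsilon$. Ignoring their rounds changes $v^\star$ by at most $2\varepsilon$ and at most doubles the expected number of rounds.

## 4 Anchor Recovery

### 4.1 Estimation from Repeated Contexts

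A *query of order $k$* consists of arms $a_1,\dots,a_k$ and a function $F:\mathbb R^k\to\mathbb R$. Its value is
$$\theta=\sum_i\rho_i\,\mathbb E\,F(M_{i,a_1}+\xi_1,\dots,M_{i,a_k}+\xi_k).$$
We call the query *$B$-bounded* if $\mathbb EF^2\le B^2$ in every context. For $k=2$ and $F(y,y')=yy'$, the values are the entries of the Gram matrix $G=M^\top\mathrm{diag}(\rho)M$. We call these *Gram queries*.

We answer $Q$ queries in one batch. Each context is split into copies, and each of its arrivals is sent to a uniformly random copy. Let $p_u$ be the probability of copy $u$, and assign to $u$ an independent uniform query index $\ell_u$. We run a $\mathrm{Poisson}(\tau)$ number of rounds. On the first $k$ visits to $u$, we play the arms of query $\ell_u$ and record the rewards $Y_u$. With $N_u$ the number of visits to $u$, we set
$$\hat\theta_\ell=Q\sum_uW_u\mathbf 1\{\ell_u=\ell\}F_\ell(Y_u),\qquad W_u=\frac{p_u\mathbf 1\{N_u\ge k\}}{\mathbb P(N_u\ge k)}. \tag{2}$$

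**Lemma 4.1.** *Let $2\le k\le r$ and $N\ge1$. The copies and $\tau\le N+m^{1-1/k}N^{1/k}$ can be chosen so that the estimates (2) are unbiased and:*

*(i) for a $B$-bounded query, $\mathrm{Var}(\hat\theta_\ell)\lesssim B^2Q\varepsilon^{2-k}/N$;*

*(ii) for Gram queries and $0<\eta\le\varepsilon$, $\ \mathbb P(|\hat\theta_\ell-\theta_\ell|>\eta)\le2\exp(-cN\eta^2/Q)$.*

We write $\mathrm{cost}(N)=N+\sqrt{mN}$ for the bound on the expected length of a batch of order two.

### 4.2 A One-Sided Guarantee in the Two-to-Infinity Norm

For a list $A$ of arms with linearly independent columns, define
$$\Gamma=G_{A,A},\qquad g_j=G_{A,j},\qquad w_j=\Gamma^{-1}g_j,\qquad d_j^2=G_{j,j}-g_j^\top\Gamma^{-1}g_j .$$
Then $d_j=\|M_j-M_{:,A}w_j\|_\rho$ is the distance from column $j$ to the span of the columns in $A$. We build $A$ by a noisy pivoted Cholesky factorization: we repeatedly append an arm that nearly maximizes $d_j$. Each step involves only $O(n)$ entries of $G$.

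**Theorem 4.2.** *In $O(\mathrm{cost}(n/\varepsilon^4))$ expected rounds, one can find a list $A$ of at most $r$ arms such that, with probability at least $0.99$,*
$$\max_jd_j\le2\varepsilon,\qquad\Gamma\succeq c\,\varepsilon^2I,\qquad\max_j\|w_j\|_2\le C. \tag{3}$$

The first inequality bounds the two-to-infinity norm of the transposed, $\rho$-weighted residual matrix. It holds for every arm, although the learner may know almost nothing about any individual context. The proofs for this section and the next are in Appendix A.

## 5 Reduction to a Bandit with $r$ Arms

The quantity $v^\star$ involves a maximum over arms inside an average over contexts, whereas (3) has these operations in the opposite order. Low rank lets us exchange them.

Suppose that the columns of a matrix $R$ lie in the column space of $M$. Let $(\phi_t)$ be an orthonormal basis of this space in $L^2(\rho)$. By Cauchy–Schwarz, $R_{i,j}^2\le\|R_j\|_\rho^2\sum_t\phi_t(i)^2$ on the support of $\rho$. Therefore
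$$\sum_i\rho_i\max_jR_{i,j}^2\le r\max_j\|R_j\|_\rho^2 . \tag{4}$$
So the best reward of a typical context is nearly a function of its rewards on $A$. This function can also be learned from Gram queries.

**Proposition 5.1.** *Suppose that (3) holds. In $O(\mathrm{cost}(n\varepsilon^{-4}\log(1/\varepsilon)))$ further expected rounds, one can construct $\hat h:\mathbb R^{|A|}\to\mathbb R$ such that, with probability at least $0.99$, $\hat h$ is $C$-Lipschitz and*
$$\sum_i\rho_i\Big|\hat h(M_{i,A})-\max_jM_{i,j}\Big|\lesssim\varepsilon .$$

## 6 Optimal Value Estimation

### 6.1 A Two-Phase Algorithm

It remains to estimate $\mathbb E\hat h(X)$, where $X=M_{I,A}$ and $I\sim\rho$. We approximate $\hat h$ by a polynomial of degree about $1/\varepsilon$. Estimating each monomial by a product of independent rewards would need about $1/\varepsilon$ visits to one context. Instead we pull each anchor once and remove the noise by deconvolution.

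Let $Y$ be the vector of rewards from one pull of each anchor in context $I$. Let $Y_1'$ be a second reward of the first anchor in that context. Write $\Phi_Z(s)=\mathbb Ee^{\langle s,Z\rangle}$ and $\Psi(u)=\mathbb E[(Y_1-Y_1')e^{uY_1}]$. Independence gives
$$\Phi_Y(s)=\Phi_X(s)\prod_t\Phi_\xi(s_t),\qquad \Psi(u)=\Phi_{X_1}(u)\,\Phi_\xi'(u).$$
We obtain a form of Kotlarski's identity:
$$\Phi_X(s)=\Phi_Y(s)\exp\Big(-\sum_t\int_0^{s_t}\frac{\Psi(u)}{\Phi_Y(u,0,\dots,0)}\,du\Big). \tag{5}$$
Thus $\max(|A|,2)$ visits per context determine all the moments of $X$.

**Proposition 6.1.** *Let $2\le k\le r$, let $A$ be a list of at most $k$ arms, and let $h$ be a known $1$-Lipschitz function on $[-1,1]^{|A|}$. Then $\sum_i\rho_ih(M_{i,A})$ can be estimated within $O(\varepsilon)$, with probability at least $0.99$, in $m^{1-1/k}\varepsilon^{-C/\varepsilon}$ expected rounds.*

> **Algorithm 1: Recover Anchors for the Optimal Value**
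>
> *Phase 1: contexts seen twice.*
> 1. Select the anchors $A$ as in Theorem 4.2.
> 2. Construct $\hat h$ as in Proposition 5.1.
>
> *Phase 2: contexts seen $r$ times.*
>
> 3. Estimate the low-order coefficients of $\Phi_Y$ and $\Psi$ by (2).
> 4. Recover the moments of $X$ from (5).
> 5. Output the resulting estimate of $\mathbb EP(X)$, where $P$ is a polynomial approximation of $\hat h$.

**Theorem 6.2.** *For all $m,n$ and $\varepsilon\in(0,1/2]$,*
$$T^\star\lesssim\frac{n\log(1/\varepsilon)}{\varepsilon^4}+\frac{\sqrt{mn\log(1/\varepsilon)}}{\varepsilon^2}+m^{1-1/r}\varepsilon^{-C/\varepsilon}.$$

Both results are proved in Appendix B.

### 6.2 Sample Complexity Lower Bounds

We begin with an instance-dependent result. Fix an $r$-dimensional subspace $\mathcal V\subset\mathbb R^n$ and define
$$e_k(\mathcal V)=\inf_{(f_J)}\ \sup_{x\in\mathcal V\cap[-1,1]^n}\Big|\max_jx_j-\sum_{J\subset[n],\,|J|=k}f_J(x_J)\Big|,$$
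where the $f_J$ range over continuous functions on $[-1,1]^J$. This sequence is nonincreasing. Also $e_r(\mathcal V)=0$, since some $r$ coordinates determine every $x\in\mathcal V$.

**Theorem 6.3.** *Let $\rho$ be uniform, and suppose that the rows of $M$ are known to lie in $\mathcal V$. If $2\le k\le r$ and $e_k(\mathcal V)<\varepsilon<e_{k-1}(\mathcal V)$, the sample complexity is $\Theta(m^{1-1/k})$ as $m\to\infty$. The constants depend on $\mathcal V$ and $\varepsilon$.*

In the worst case, all $r$ visits are needed.

**Theorem 6.4.** *There is $\varepsilon_r>0$ such that, for all $\gamma\in(0,1)$, $n\ge r$ and $\varepsilon\le\varepsilon_r$,*
$$T^\star\gtrsim\frac{n+\sqrt{mn}}{\varepsilon^2}+\min\big\{m^{1-1/r}\varepsilon^{-c/\varepsilon},\ m^{1-\gamma}\big\}.$$
*The constants depend on $r$ and $\gamma$. The bound holds for uniform $\rho$.*

Theorems 6.2 and 6.4 together give our main result.

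**Corollary 6.5.** *(i) For fixed $r\ge2$ and $\varepsilon\le\varepsilon_r$, uniformly in $m$ and $n\ge r$,*
$$T^\star=\Theta_{r,\varepsilon}\big(n+\sqrt{mn}+m^{1-1/r}\big).$$

*(ii) Let $r\le n=\Theta(m^b)$ and $T=\Theta(m^a)$ with fixed $a,b\in[0,1)$, and set $a^\star=\max\{1-1/r,(1+b)/2\}$. As $m\to\infty$, the best accuracy achievable in $T$ rounds is $\Theta(1)$ if $a<a^\star$, and $\Theta(\log\log m/\log m)$ if $a>a^\star$. The constants depend on $r,a,b$.*

Our threshold $\varepsilon_r$ is exponentially small in $r$. An exponent of almost the same form is forced at an accuracy that does not depend on the rank.

**Proposition 6.6.** *For every $\gamma\in(0,1)$ there are $\varepsilon>0$ and $C$, depending only on $\gamma$, such that*
$$T^\star\ge\tfrac14\,m^{1-C/r^{1-\gamma}}\qquad\text{for all }r\ge C,\ m\ge C,\ n\ge r^C .$$

These results are proved in Appendix C.

## 7 Unknown Context Distribution

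Contexts that repeat are a biased sample, since frequent contexts are over-represented. The weights in (2) remove this bias using $\rho$. Without $\rho$, the polynomial saving disappears.

**Theorem 7.1.** *Fix $r\ge2$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/20]$, and let $2\le n\le m^{1-\gamma}$. If a single algorithm must be $\varepsilon$-accurate for every $\rho$, the sample complexity is $\Theta(m/\log m)$ as $m\to\infty$. The constants depend on $r,\gamma,\varepsilon$.*

**Remark 7.2.** The exponent $1-1/r$ also fails under two other changes to the model.

(i) Suppose that $\rho$ is only known to be within a factor two of uniform. Then for every $a<1$, some fixed accuracy requires $\Omega(m^a)$ rounds, already at rank two.

(ii) Suppose that rewards are $\pm1$-valued with means $M_{i,j}$, so that the noise is no longer identically distributed. Then $m^{1-O(\varepsilon)}$ rounds are needed for large $m$, already at rank one.

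The theorem and the remark are proved in Appendix D.

## 8 Conclusion

When contexts greatly outnumber arms and their distribution is known, the optimal value of a low-rank bandit is polynomially cheaper to learn than a good policy. Contexts seen twice reveal the geometry of the arms, and contexts seen $r$ times reveal the distribution of the rows. Both costs are unavoidable.

Our characterization is for fixed rank, and the dependence on $\varepsilon$ is not fully settled. The term linear in $n$ lies between $n/\varepsilon^2$ and $n\varepsilon^{-4}\log(1/\varepsilon)$. The constant in the exponent of $\varepsilon^{-\Theta(1/\varepsilon)}$ is also open.

## A Proofs for Sections 4 and 5

### A.1 Proof of Lemma 4.1

We first treat general weights, which Appendix D also needs. Let $W_u$ be any function of $N_u$ that vanishes when $N_u<k$. Suppose that $|W_u|\le b$ and $\sum_u\mathbb EW_u^2\le v$.

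Draw the noise of each copy in advance. The triples $(N_u,\ell_u,Y_u)$ are then independent across $u$, and $N_u\sim\mathrm{Poisson}(\tau p_u)$ is independent of $(\ell_u,Y_u)$. For a $B$-bounded query,
$$|\mathbb E\hat\theta_\ell-\theta_\ell|\le B\sum_u|\mathbb EW_u-p_u|,\qquad\mathrm{Var}(\hat\theta_\ell)\le QB^2v. \tag{6}$$
For a Gram query, subgaussianity gives $\mathbb E|Y_{u,1}Y_{u,2}|^q\le C^qq!$. For $q\ge2$, the $q$-th absolute moments of the summands in (2) therefore add up to at most $Qv\,(Qb)^{q-2}C^qq!$. Bernstein's inequality in its moment form (Boucheron et al., 2013, Theorem 2.10) yields
$$\mathbb P(|\hat\theta_\ell-\mathbb E\hat\theta_\ell|>\eta)\le2\exp\Big(-\frac{c\eta^2}{Q(v+b\eta)}\Big). \tag{7}$$

Now let $m'=\max(m,N)$ and $\tau=(m')^{1-1/k}N^{1/k}\le m'$. Split context $i$ into $\lceil m'\rho_i\rceil$ copies. There are at most $2m'$ copies, and (1) gives $\varepsilon/m'\le p_u\le1/m'$. Since $\tau p_u\le1$, we have $\mathbb P(N_u\ge k)\ge(\tau p_u)^k/(e\,k!)$.

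The weights in (2) thus satisfy $\mathbb EW_u=p_u$ and
$$\sum_u\mathbb EW_u^2\lesssim\tau^{-k}\sum_up_u^{2-k}\lesssim\frac{\varepsilon^{2-k}}N .$$
For $k=2$ we also have $W_u\lesssim1/(\tau^2p_u)\le1/(\varepsilon N)$. Substituting in (6) and (7) proves the lemma. ∎

### A.2 Selecting Arms for Several Scores

The next lemma adapts median elimination (Even-Dar et al., 2006). It avoids a factor $\log n$. Set $\beta=1/(200r)$.

**Lemma A.1.** *For each arm $j$, let $z_j$ be a vector of at most $r+1$ specified entries of $G$. Let $\eta\le\varepsilon$. Let $f_1,\dots,f_K$ be known functions such that*
$$|f_\kappa(z)-f_\kappa(z_j)|\le\Lambda\|z-z_j\|_\infty\qquad\text{whenever }\|z-z_j\|_\infty\le\eta .$$
*In $O(\mathrm{cost}(n\eta^{-2}\log(2K)))$ expected rounds, one can find $S\subset[n]$ and estimates $(\hat z_j)_{j\in S}$ such that, with probability at least $1-\beta$,*
$$\max_{j\in S}\|\hat z_j-z_j\|_\infty\le\eta,\qquad\max_{j\in S}f_\kappa(z_j)\ge\max_{j\in[n]}f_\kappa(z_j)-\Lambda\eta\quad\text{for all }\kappa .$$

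*Proof.* Start from $S_1=[n]$. While $|S_\ell|\ge4K$, use a fresh batch to estimate each $z_j$, $j\in S_\ell$, within $\eta_\ell=\eta/(4\ell^2)$. Allow failure probability $\beta_\ell=\beta2^{-\ell}/(10K)$ per arm.

For each $\kappa$, keep the $\lfloor|S_\ell|/(4K)\rfloor+1$ arms with the largest $f_\kappa(\hat z_j)$. Let $S_{\ell+1}$ be the union of the kept sets. Then $|S_{\ell+1}|\le|S_\ell|/4+K\le|S_\ell|/2$.

Fix a maximizer of each score in $S_\ell$. By a union bound and Markov's inequality, the following two facts hold with probability at least $1-5K\beta_\ell$:

- all $K$ maximizers are estimated accurately;
- at most $|S_\ell|/(4K)$ arms are estimated inaccurately.

No independence between arms is used. On this event, for each $\kappa$, either the maximizer is kept or an accurate arm with at least its empirical score is kept. The best score therefore drops by at most $2\Lambda\eta_\ell$. Summing over $\ell$, the total drop is at most $\Lambda\eta$ and the total failure probability is at most $\beta/2$.

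When fewer than $4K$ arms remain, estimate each within $\eta$ with failure probability $\beta/(8K)$.

By Lemma 4.1(ii), stage $\ell$ needs $N_\ell\lesssim2^{-\ell}\ell^5\,n\eta^{-2}\log(2K)$, and the last batch needs $N\lesssim n\eta^{-2}\log(2K)$. Both $2^{-\ell}\ell^5$ and its square root are summable, which gives the stated cost. ∎

### A.3 Proof of Theorem 4.2

We maintain the following invariant: when an arm $a$ is appended to $A$,
$$d_a\ge\varepsilon\quad\text{and}\quad\max_jd_j\le\sqrt2\,d_a . \tag{8}$$

**Step 1: The invariant controls $\Gamma$ and $w_j$.** Let $A=(a_1,\dots,a_k)$, and let $\phi_1,\dots,\phi_k$ be the Gram–Schmidt basis of its columns. Set $H_{t,j}=\langle\phi_t,M_j\rangle_\rho$. By (8), $H_{t,a_t}\ge\varepsilon$ and $|H_{t,j}|\le\sqrt2H_{t,a_t}$ for all $j$.

Hence $H_{:,A}=\Delta U$, where $\Delta\succeq\varepsilon I$ is diagonal and $U$ is unit upper triangular with entries bounded by $\sqrt2$. In particular $\|U^{-1}\|_{\rm op}\le C$. Since $\Gamma=U^\top\Delta^2U$ and $w_j=U^{-1}\Delta^{-1}H_{:,j}$, the last two bounds in (3) hold.

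**Step 2: Perturbation bounds.** Let $\eta=c_0\varepsilon^2$, where $c_0\le1$ will be chosen small. The constants below do not depend on $c_0$.

With failure probability $\beta$, one batch gives a symmetric $\hat\Gamma$ within $\eta$ of $\Gamma$ entrywise. For small $c_0$, Step 1 gives $\hat\Gamma\succeq\Gamma/2$. (The algorithm aborts if $\hat\Gamma$ is not positive definite.) If $\|g-g_j\|_\infty\le\eta$, then
$$\hat\Gamma^{-1}g-w_j=\hat\Gamma^{-1}\big(g-g_j-(\hat\Gamma-\Gamma)w_j\big),$$
and the vector in parentheses has norm $O(\eta)$. Consequently,
$$\|\hat\Gamma^{-1}g\|_2\lesssim1,\qquad\|\hat\Gamma^{-1}g-w_j\|_\Gamma\lesssim\eta/\varepsilon\le\varepsilon . \tag{9}$$

**Step 3: Choosing the next anchor.** Apply Lemma A.1 with $z_j=(G_{j,j},g_j)$ and the single score $f(x,g)=x-g^\top\hat\Gamma^{-1}g$. For empty $A$, the score is just $x$. By (9), we may take $\Lambda\lesssim1$, and
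$$|f(z_j)-d_j^2|=|w_j^\top(\hat\Gamma-\Gamma)\hat\Gamma^{-1}g_j|\lesssim\eta .$$
Let $a$ maximize $f(\hat z_j)$ over $S$. For small enough $c_0$,
$$|f(\hat z_a)-d_a^2|\le\varepsilon^2,\qquad\max_jd_j^2\le d_a^2+\varepsilon^2 .$$

If $f(\hat z_a)\le2\varepsilon^2$, we stop, and then $\max_jd_j^2\le4\varepsilon^2$. Otherwise (8) holds and we append $a$. We also stop when $|A|=r$, in which case every $d_j$ is zero.

There are at most $r$ iterations. Each costs $O(\mathrm{cost}(n/\varepsilon^4))$ and fails with probability at most $2\beta$. ∎

### A.4 Proof of Proposition 5.1

If $A$ is empty, take $\hat h=0$ and apply (4) to $M$. Otherwise obtain $\hat\Gamma$ as in Step 2 above, and define
$$\tilde h(x)=\max_{j\in[n]}x^\top\hat\Gamma^{-1}g_j .$$
The matrix with columns $R_j=M_j-M_{:,A}\hat\Gamma^{-1}g_j$ satisfies $\|R_j\|_\rho\le d_j+\|\hat\Gamma^{-1}g_j-w_j\|_\Gamma\lesssim\varepsilon$. By (4),
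$$\sum_i\rho_i\big|\tilde h(M_{i,A})-\max_jM_{i,j}\big|\lesssim\varepsilon. \tag{10}$$

Take an $\varepsilon$-net of the unit sphere of $\mathbb R^{|A|}$ with $K\le(3/\varepsilon)^r$ points. Apply Lemma A.1 with $z_j=g_j$ and the scores $f_u(g)=u^\top\hat\Gamma^{-1/2}g$, for $u$ in the net. Here $\Lambda\lesssim1/\varepsilon$, so $\Lambda\eta\lesssim\varepsilon$. Define
$$\hat h(x)=\max_{j\in S}x^\top\hat\Gamma^{-1}\hat z_j .$$
This function is $C$-Lipschitz by (9).

We have $\|\hat\Gamma^{-1/2}g_j\|_2^2\le2g_j^\top\Gamma^{-1}g_j\le2G_{j,j}\le2$. So the guarantee of Lemma A.1 extends from the net to all unit vectors, with an extra error $O(\varepsilon)$. By homogeneity,
$$|\hat h(x)-\tilde h(x)|\lesssim\varepsilon\|x\|_{\hat\Gamma^{-1}}\quad\text{for all }x .$$
Finally, $\sum_i\rho_i\|M_{i,A}\|_{\hat\Gamma^{-1}}^2=\mathrm{tr}(\hat\Gamma^{-1}\Gamma)\le2r$. Together with (10), this proves the claim. ∎

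## B Proofs for Section 6.1: Upper Bounds

### B.1 Proof of Proposition 6.1

By adding unused arms and subtracting a constant, we may assume that $|A|=k$ and $h(0)=0$. Let $D=\lceil1/\varepsilon\rceil\ge2$.

**Step 1: Polynomial approximation.** The multivariate Jackson theorem (see Bagby et al., 2002) gives a polynomial $P=\sum_\alpha P_\alpha x^\alpha$, of degree at most $D$ in each variable, with $|P-h|\le C/D$ on $[-1,1]^k$.

The coefficients of $P$ in the tensor Chebyshev basis are at most $2^k\|P\|_\infty$ in absolute value. The absolute monomial coefficients of the $q$-th Chebyshev polynomial sum to at most $3^q$. Hence $\sum_\alpha|P_\alpha|\le C^D$.

**Step 2: Stability of (5).** Consider power series modulo $(s_1^{D+1},\dots,s_k^{D+1})$, with the submultiplicative norm
$$\Big\|\sum_\alpha c_\alpha s^\alpha\Big\|=\sum_\alpha|c_\alpha|\,\varrho^{|\alpha|}.$$
By subgaussianity, there is $\varrho\in(0,1]$, depending only on $r$, such that
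$$\|\Phi_Y-1\|\le\mathbb Ee^{\varrho\|Y\|_1}-1\le\tfrac14,\qquad\|\Psi\|\le C .$$
Identity (5) holds for the truncated series. Its right side is built from the following operations:

- setting variables to zero and integrating, which are linear maps of norm at most one;
- inversion, which is $4$-Lipschitz on $\{f:\|f-1\|\le1/2\}$;
- products and exponentials, which are Lipschitz on bounded sets.

It is therefore a $C$-Lipschitz function of $(\Phi_Y,\Psi)$ within distance $1/4$ of the true pair, with $C$ independent of $D$.

Suppose that the numbers
$$\mathbb EY^\alpha\quad(\alpha\in\{0,\dots,D\}^k),\qquad\mathbb E[(Y_1-Y_1')Y_1^q]\quad(0\le q\le D) \tag{11}$$
are each estimated within $\zeta\le e^{-k}/4$. Then both series are estimated within $e^k\zeta$ in norm. Substituting the estimates in (5) gives each $\mathbb EX^\alpha$ within $C\zeta\,\alpha!\,\varrho^{-|\alpha|}$. By Step 1, we obtain $\mathbb EP(X)$ within $\zeta D^{CD}$. This is at most $\varepsilon$ for some $\zeta=D^{-O(D)}$.

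**Step 3: Number of rounds.** After padding with unused pulls, the numbers (11) are the values of $Q\le2(D+1)^k$ queries of order $k$. They are $B$-bounded with $B=D^{O(D)}$. By Lemma 4.1(i), Chebyshev's inequality and a union bound, it suffices to take
$$N=CQ^2B^2\varepsilon^{2-k}\zeta^{-2}=D^{O(D)} .$$
The expected number of rounds is at most $2Nm^{1-1/k}\le m^{1-1/k}\varepsilon^{-C/\varepsilon}$. ∎

### B.2 Proof of Theorem 6.2

Apply Theorem 4.2 and Proposition 5.1. Then apply Proposition 6.1 with $k=r$ and $h=\hat h/C$, using fresh rounds. With probability at least $0.97$, the total error is $O(\varepsilon)$.

The bounds on the expected batch lengths hold on the failure events too. Stop the algorithm once it has used ten times their sum. By Markov's inequality, this adds at most $0.1$ to the failure probability. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

## C Proofs for Section 6.2: Lower Bounds

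Throughout this appendix, $\rho$ is uniform. In the lower bounds, the noise is standard Gaussian, with density $\varphi$.

### C.1 A Two-Prior Lemma

Let $\mu_0,\mu_1$ be laws on rows $x\in[-1,1]^n$, supported on a common subspace of dimension at most $r$. Write $\mu_b(\max)=\int\max_jx_j\,d\mu_b$.

Consider a randomized adaptive strategy that makes $s$ pulls on a single row drawn from $\mu_b$. Let $\mathrm{tv}_s$ be the supremum, over such strategies, of the total variation distance between the two laws of the transcript.

**Lemma C.1.** *Suppose that $\mu_1(\max)-\mu_0(\max)\ge2\Delta>2\varepsilon$ and $m\ge16/(\Delta-\varepsilon)^2$. If an $\varepsilon$-accurate algorithm has budget $T$, then*
$$m\,\mathbb E[\mathrm{tv}_N]\ge\tfrac14,\qquad N\sim\mathrm{Bin}(T,1/m).$$
*In particular, if $\mu_0$ and $\mu_1$ have the same marginals on every set of $k-1$ arms, then $T\ge m^{1-1/k}/4$.*

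*Proof.* Under hypothesis $b$, draw the rows independently from $\mu_b$. By Chebyshev's inequality, $|v^\star-\mu_b(\max)|<\Delta-\varepsilon$ with probability at least $15/16$. The algorithm then identifies $b$ with error probability at most $5/16$. So the two laws of the full transcript are at distance at least $3/8$.

Now condition on the context sequence, and switch the rows from $\mu_0$ to $\mu_1$ one at a time. When row $i$ is switched, the other rows and their noise are independent of it and can be simulated. The interaction is then a randomized adaptive strategy with $N_i$ pulls on row $i$, where $N_i$ counts the occurrences of $i$. The switch changes the law by at most $\mathrm{tv}_{N_i}$. Summing over $i$ and averaging over the context sequence proves the first claim.

The density of a single-row transcript is a factor determined by the strategy, multiplied by $\int\prod_{t\le s}\varphi(y_t-x_{j_t})\,d\mu_b(x)$. Equal marginals therefore give $\mathrm{tv}_s=0$ for $s<k$. Since $\mathbb P(N\ge k)\le(T/m)^k$, the second claim follows. ∎

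### C.2 Proof of Theorem 6.3

*Upper bound.* Since $\varepsilon>e_k(\mathcal V)$, the Weierstrass theorem gives polynomials $f_J$, $|J|=k$, whose sum approximates the maximum with error strictly below $\varepsilon$. Apply Proposition 6.1 to each, with a small enough constant accuracy, and boost the confidence by taking medians. This takes $O_{\mathcal V,\varepsilon}(m^{1-1/k})$ rounds.

*Lower bound.* The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $\mathcal V\cap[-1,1]^n$ with total variation norm one and $\nu(\max)=e_{k-1}(\mathcal V)$. It annihilates every continuous function of $k-1$ coordinates, including constants.

So $\mu_1=2\nu^+$ and $\mu_0=2\nu^-$ are probability measures with the same marginals on any $k-1$ arms. Apply Lemma C.1 with $\Delta=e_{k-1}(\mathcal V)$. ∎

### C.3 Proof of Theorem 6.4

We prove the three terms separately.

**The term $n/\varepsilon^2$.** Compare $M=0$ with the $n$ matrices that have one column equal to $3\varepsilon$ and all others zero. The Kullback–Leibler divergences from the transcript law under $M=0$ to the $n$ alternative laws sum to $9\varepsilon^2T/2$. By Pinsker's inequality, each is at least $1/2$. Hence $T\ge n/(9\varepsilon^2)$.

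**The term $\sqrt{mn}/\varepsilon^2$.** By the previous bound, we may assume $m\ge\max(n,64)$. Let $a=6\varepsilon\le1$, and draw independent uniform signs $\sigma_i$.

Under $\mathbb P_0$, every entry of row $i$ equals $a\sigma_i$. Then $v^\star\le a/2$ with probability at least $15/16$. Under $\mathbb P_j$, column $j$ is negated, and $v^\star=a$. Accuracy and Pinsker's inequality give $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge1/3$ for every $j$.

Let $Z_{t,j}$ be the sum of the rewards obtained before round $t$ from arm $j$ in context $i_t$. Let $Z_t=\sum_jZ_{t,j}$. Given the past and $(i_t,j_t)$, the reward $y_t$ has a density of the form
$$p_u(y)=\varphi(y)e^{-a^2/2}(\cosh ay+u\sinh ay).$$
By Bayes' rule, $u=\tanh(aZ_t)$ under $\mathbb P_0$. Under $\mathbb P_j$, it is
$$u=\begin{cases}\tanh(a(Z_t-2Z_{t,j}))&\text{if }j_t\ne j,\\ \tanh(a(2Z_{t,j}-Z_t))&\text{if }j_t=j.\end{cases}$$
Bounding KL by the $\chi^2$ divergence gives
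$$\mathrm{KL}(p_u\|p_{u'})\le(u-u')^2\int\varphi(y)\sinh^2(ay)\,e^{a|y|}\,dy\lesssim a^2(u-u')^2 .$$
Since $\tanh$ is $1$-Lipschitz, the chain rule yields
$$\frac n3\le\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\lesssim a^4\sum_{t\le T}\mathbb E_0\Big[Z_t^2+\sum_jZ_{t,j}^2\Big].$$

Condition on the context sequence. Let $k_t$ count the earlier visits to $i_t$, and let $k_{t,j}$ count those in which arm $j$ was played. Under $\mathbb P_0$, $Z_{t,j}$ is $a\sigma_{i_t}k_{t,j}$ plus a martingale sum with second moment $\mathbb E_0k_{t,j}$. So the bracket has conditional mean at most $4(k_t+a^2k_t^2)$.

With $\lambda=T/m$, we have $\mathbb Ek_t\le\lambda$ and $\mathbb Ek_t^2\le\lambda+\lambda^2$. Setting $x=a^2\lambda$, we obtain $n\lesssim m(x^2+x^3)$. As $n\le m$, this forces $x\gtrsim\sqrt{n/m}$, that is, $T\gtrsim\sqrt{mn}/\varepsilon^2$.

**The last term.** We use the following fact (Cai and Low, 2011, Lemma 1, with Bernstein's theorem on the approximation of $|x|$). For every even $D\ge2$, there are symmetric laws $\alpha_0,\alpha_1$ on $[-1,1]$, with equal moments up to order $D$, such that
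$$\int|x|\,d\alpha_1-\int|x|\,d\alpha_0\ge c_1/D, \tag{12}$$
where $c_1>0$ is universal.

Define $\mu_b$ as follows. Draw bits $\omega_1,\dots,\omega_r$ uniformly, conditioned on their sum having parity $b$. Draw $x_1\sim\alpha_{\omega_1}$, and set $x_j=\omega_j$ for $2\le j\le r$. The remaining arms are copies of these $r$ arms.

The maximum equals $1$ unless $\omega_2=\dots=\omega_r=0$, an event of probability $2^{1-r}$. On that event it equals $\max(x_1,0)$, with $x_1\sim\alpha_b$. Thus
$$\mu_1(\max)-\mu_0(\max)\ge2^{-r}c_1/D .$$
For $\varepsilon\le\varepsilon_r:=2^{-r}c_1/8$, choose the largest even $D$ for which the right side is at least $4\varepsilon$. Then $D=\Theta(1/\varepsilon)$.

Any $r-1$ of the bits are uniform under both hypotheses. Hence $\mathrm{tv}_s=0$ for $s<r$.

For general $s$, reveal $\omega_2,\dots,\omega_r$ and $s$ noisy copies of $x_1$. This suffices to simulate any strategy with $s$ pulls. Given the revealed bits, $x_1$ has law $\alpha_0$ under one hypothesis and $\alpha_1$ under the other.

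Let $f_b$ be the density of the sufficient statistic $\sqrt s\,x_1+\mathcal N(0,1)$ when $x_1\sim\alpha_b$. Cauchy–Schwarz and the identity $\int\varphi(y-u)\varphi(y-u')/\varphi(y)\,dy=e^{uu'}$ give
$$\mathrm{tv}_s^2\le\frac14\int\frac{(f_1-f_0)^2}{\varphi}=\frac14\sum_{q>D}\frac{s^q}{q!}\Big(\int x^q\,d(\alpha_1-\alpha_0)\Big)^2\le\frac{e^ss^{D+1}}{(D+1)!}.$$

Let $K=\max(r+1,\lceil1/\gamma\rceil)$. For $s<K$, the last display gives $\mathrm{tv}_s\le C_KD^{-D/4}$. If $m\ge16/\varepsilon^2$, Lemma C.1 with $\Delta=2\varepsilon$ yields
$$\tfrac14\le C_K\,m(T/m)^rD^{-D/4}+m(T/m)^K .$$
Therefore $T\gtrsim\min\{m^{1-1/r}D^{D/(4r)},\,m^{1-1/K}\}$, which is the claimed bound.

If $\varepsilon<4/\sqrt m\le\varepsilon_r$, apply this bound at accuracy $4/\sqrt m$, where it is already $\gtrsim m^{1-\gamma}$. If $4/\sqrt m>\varepsilon_r$, then $m$ is bounded and the claim follows from $T\ge1$. ∎

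### C.4 Proof of Corollary 6.5

For (i), combine Theorem 6.2 with Theorem 6.4 at $\gamma=1/r$. This also shows that accuracy $\varepsilon_r$ is unattainable for large $m$ when $a<a^\star$.

Let $a>a^\star$ and $\varepsilon=\kappa\log\log m/\log m$, so that $\varepsilon^{-1/\varepsilon}=m^{(1+o(1))/\kappa}$. For a large constant $\kappa$, Theorem 6.2 gives $T^\star=o(m^a)$. For a small constant $\kappa$, Theorem 6.4 with $\gamma<1-a$ gives $T^\star/m^a\to\infty$. ∎

### C.5 Proof of Proposition 6.6

Sherstov (2022, Theorem 1.2) proves the following. For every $\gamma>0$ and every $p$, there is a DNF formula $f:\{0,1\}^p\to\{0,1\}$ with $p^{O_\gamma(1)}$ terms, each having at most $w=w(\gamma)$ literals, such that every polynomial approximating $f$ pointwise within $1/2-1/p$ has degree $\Omega_\gamma(p^{1-\gamma})$.

Take $p=r-1$ large. By linear programming duality, there are two laws $\pi_0,\pi_1$ on $\{0,1\}^p$ with $\pi_1(f)-\pi_0(f)>1-2/p$. They have equal marginals on any $d$ bits, for some $d=\Omega_\gamma(p^{1-\gamma})$.

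Create one arm per term, repeating arms if necessary. Its mean reward is
$$1-\frac{\text{number of false literals in the term}}w .$$
The rows are affine functions of $p$ bits, so the rank is at most $r$. The best reward is $1$ if $f=1$, and at most $1-1/w$ otherwise. For large $r$, the induced laws on rows satisfy
$$\mu_1(\max)-\mu_0(\max)\ge\frac1w-\frac4p\ge\frac1{2w}.$$
Any $\lfloor d/w\rfloor$ arms depend on at most $d$ bits. Apply Lemma C.1 with $\Delta=1/(4w)$, $\varepsilon=1/(8w)$ and $k=\lfloor d/w\rfloor+1$. ∎

## D Proofs for Section 7

### D.1 Upper Bound in Theorem 7.1

In this proof, constants may depend on $r,\gamma,\varepsilon$.

Assumption (1) and the knowledge of $\rho$ were used only in Lemma 4.1. Replace Lemma A.1 by a single batch that estimates every $z_j$, and take $S=[n]$. Algorithm 1 then uses $O(1)$ batches. Each contains either $O(n)$ Gram queries or $O(1)$ queries of order at most $r$, and all queries are $O(1)$-bounded. It suffices to answer all the queries of such a batch within a given constant $\zeta>0$, with probability $1-o(1)$, in $O(m/\log m)$ rounds.

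**Step 1: Splitting heavy contexts.** Let $\tau=C_0m/\log m$. Following Diakonikolas and Kane (2016), observe a pilot sample of $\mathrm{Poisson}(\tau)$ contexts. Split context $i$ into $1+N_i^0$ copies, where $N_i^0$ is its pilot count.

If $\tau\rho_i\ge16\log m$, then $N_i^0\ge\tau\rho_i/2$ except with probability $m^{-2}$. So with probability $1-o(1)$, there are at most $2m$ copies and all of them satisfy $\tau p_u\le16\log m$. We condition on such a pilot sample.

**Step 2: Weights that do not use $\rho$.** The Laguerre polynomials $L_l$ and the Bessel function $J_0$ satisfy, for $x,t\ge0$ and $z>0$ (Szegő, 1975),
$$\sum_{l\ge0}L_l(t)\frac{x^l}{l!}=e^xJ_0(2\sqrt{tx}),\qquad|L_l(t)|\le e^{t/2},\qquad|J_0(z)|\le z^{-1/2}.$$
Set $t=\frac{\gamma}{2r}\log m$, $g(0)=0$, and
$$g(N)=N\sum_{q=0}^r(-1)^q\binom rqL_{N-1}(qt)\qquad(N\ge1).$$
The sum is an $r$-th finite difference of a polynomial of degree $N-1$. Hence $g(N)=0$ for $N\le r$. Also $|g(N)|\le2^rm^{\gamma/4}N$.

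For $N\sim\mathrm{Poisson}(x)$, the generating function gives
$$\mathbb Eg(N)=x\sum_{q=0}^r(-1)^q\binom rqJ_0(2\sqrt{qtx}).$$
The term $q=0$ equals $x$, so $|\mathbb Eg(N)-x|\le2^rx^{3/4}t^{-1/4}$.

Run a fresh batch of mean length $\tau$, and use (2) with the weights
$$W_u=\tau^{-1}g(N_u)\,\mathbf 1\{N_u\le\log^2m\}.$$

**Step 3: Bias and fluctuations.** Since $\tau p_u\le16\log m$, the truncation changes each $\mathbb EW_u$ by $m^{-\omega(1)}$. By Hölder's inequality,
$$\sum_u|\mathbb EW_u-p_u|\le2^r(t\tau)^{-1/4}\sum_up_u^{3/4}+o(1)\le2^r\Big(\frac{4r}{\gamma C_0}\Big)^{1/4}+o(1).$$
By (6), every bias is below $\zeta/2$ if $C_0$ is a large enough constant.

In (6) and (7) we may take $b\lesssim m^{\gamma/4-1}\log^3m$ and $v=2mb^2$. As $Q\lesssim m^{1-\gamma}$, we get $Q(v+b)\lesssim m^{-\gamma/2}\log^6m$. Apply (7) with a union bound to the Gram queries, and Chebyshev's inequality to the other queries. With probability $1-o(1)$, all fluctuations are below $\zeta/2$. ∎

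### D.2 Lower Bound in Theorem 7.1

**Step 1: Two laws of arrival rates.** This step follows the moment-matching method of Wu and Yang (2019). Let $D=\lceil3\log_2m\rceil$. Let $z_0,\dots,z_D$ be the extremal points of the Chebyshev polynomial $T_D$, rescaled to $[1,D^2]$.

Lagrange interpolation gives coefficients $c_l$ such that $\sum_lc_lP(z_l)=P(0)$ whenever $\deg P\le D$. Their signs alternate, so
$$\sum_l|c_l|=T_D\Big(\frac{D^2+1}{D^2-1}\Big)\le\Big(\frac{D+1}{D-1}\Big)^D\le9 .$$
The signed measure $\nu=\sum_l\frac{c_l}{9z_l}\delta_{z_l}$ therefore satisfies
$$\int z\,d\nu=\tfrac19,\qquad\int z^q\,d\nu=0\quad(2\le q\le D),\qquad\int d|\nu|\le\int z\,d|\nu|\le1 .$$
Complete $\nu^+$ and $\nu^-$ to probability measures $\beta_1$ and $\beta_0$ by adding atoms at zero. Their means satisfy $\bar z_1-\bar z_0=1/9$ and $1/9\le\bar z_0+\bar z_1\le1$.

**Step 2: The instances.** Under hypothesis $b$, each context independently draws a uniform type $\kappa_i\in\{0,1\}$, a uniform sign $\sigma_i$, and a rate $Z_i\sim\beta_{\kappa_i\oplus b}$. Set $\rho_i=Z_i/\sum_{i'}Z_{i'}$, which is well defined with probability $1-o(1)$. Let
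$$M_{i,2}=(-1)^{\kappa_i}\sigma_i,\qquad M_{i,j}=\sigma_i\quad(j\ne2).$$
This matrix has rank at most two. The best reward is $1$ for type $1$ and $\sigma_i$ for type $0$. Since $Z_i\le D^2$, Chebyshev's inequality gives
$$v^\star=\frac{\bar z_{1\oplus b}}{\bar z_0+\bar z_1}+o_{\mathbb P}(1).$$
The two centers differ by at least $1/9>2\varepsilon$.

**Step 3: Indistinguishability.** Let $\lambda=1/(4eD)$. Let context $i$ arrive $N_i\sim\mathrm{Poisson}(\lambda Z_i)$ times, with all arrivals in uniformly random order. Given the rates and its length, this sequence is i.i.d. with law $\rho$. Its length exceeds $\lambda m/20$ with probability $1-o(1)$. An $\varepsilon$-accurate algorithm with budget $T\le\lambda m/20$ would thus identify $b$ with error probability at most $1/4+o(1)$.

Define the *record* of context $i$ to be $N_i$ if $N_i\le1$, and $(N_i,\kappa_i)$ otherwise. The transcript can be simulated from the records without knowing $b$. Indeed, in a context seen once, any arm returns a uniform sign plus noise, whatever the type.

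The law of $N_i$ is the same under both hypotheses, because $\kappa_i$ is uniform. The distance between the two laws of one record is therefore at most
$$\sum_{k\ge2}\Big|\int e^{-\lambda z}\frac{(\lambda z)^k}{k!}\,d\nu\Big|\le\sum_{q\ge2}\frac{(2\lambda)^q}{q!}\Big|\int z^q\,d\nu\Big|. \tag{13}$$
Here we expanded the exponential and used $\sum_k\binom qk\le2^q$. By Step 1, the right side is at most
$$\sum_{q>D}\frac{(2\lambda D^2)^q}{q!}\le\sum_{q>D}2^{-q}\le m^{-3}.$$
The transcript laws are thus within $m^{-2}$ of each other, a contradiction. Hence $T>\lambda m/20\gtrsim m/\log m$. ∎

### D.3 Proof of Remark 7.2

(i) Fix $D$ and choose $D+1$ distinct points in $[1,2]$. Since Vandermonde matrices are invertible, these points support a signed measure $\nu$ with $\int z\,d\nu>0$ and $\int z^q\,d\nu=0$ for $q=0,2,3,\dots,D$. Scale it so that $\beta_1=\nu^+$ and $\beta_0=\nu^-$ are probability measures.

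Repeat Steps 2 and 3 of Section D.2. Now $\rho_i\in[1/(2m),2/m]$, and the two centers differ by a positive constant depending on $D$. For $\lambda\le1$, the right side of (13) is $O_D(\lambda^{D+1})$. Taking $\lambda$ to be a small multiple of $m^{-1/(D+1)}$ gives $T\gtrsim_Dm^{1-1/(D+1)}$ at a small enough fixed accuracy.

(ii) Use rows $(x,0,\dots,0)$ with $x\sim\alpha_b$ from (12) and $D=\Theta(1/\varepsilon)$. With $\pm1$-valued rewards, the likelihood of $s$ pulls is a polynomial in $x$ of degree at most $s$. So $\mathrm{tv}_s=0$ for $s\le D$. The first part of Lemma C.1 does not depend on the reward model, and it gives $T\ge m^{1-1/(D+1)}/4$ for large $m$. ∎
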